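# The Goemans–Williamson ratio for MAX CUT is tight in dimension four

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite relaxation of MAX CUT maps the vertices of a graph to unit vectors. Goemans and Williamson showed that its integrality ratio is at least $\alpha\simeq0.87856$. Feige and Schechtman gave graphs with ratio at most $\alpha+\epsilon$, in a dimension that grows as $\epsilon$ decreases, and asked whether a fixed dimension suffices. Avidor and Zwick showed that dimension three does not, and conjectured that no fixed dimension does.

We prove the following:

1. Dimension four suffices, and is therefore the least dimension that does. The Avidor–Zwick conjecture fails in every dimension $d\ge4$. The best published upper bound on the ratio in dimension four was $0.881693$.
2. There are simple unweighted graphs with $O(\epsilon^{-5/2}\log(1/\epsilon))$ vertices and ratio at most $\alpha+\epsilon$ for which *every* optimal solution of the relaxation has rank four. With nonnegative edge weights, $O(\epsilon^{-3/2})$ vertices suffice.
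3. Join two points of the unit sphere in $\mathbb R^4$ when their angle is exactly the worst angle for hyperplane rounding. Up to null sets, the maximum measurable cuts of this graph are precisely the half spheres.

The results concern the basic relaxation, without triangle constraints.

## 1 The Relaxation of Goemans and Williamson

Let $G$ be a graph on $N$ vertices with nonnegative edge weights $A_{ij}$. For $d\ge1$ consider the following program.

**The $d$-dimensional program for MAX CUT:**

Maximize: $\sum_{i<j}A_{ij}\,\frac{1-v_i\cdot v_j}{2}$

Subject to: $v_i\in S^{d-1}$, for $1\le i\le N$.

Denote its value by $\mathrm{sdp}_d$. For $d=1$ the feasible solutions are the cuts of $G$, so $\mathrm{opt}=\mathrm{sdp}_1$ is the weight of a maximum cut. For $d=N$ the program is a semidefinite program in the Gram matrix of the vectors, and we denote its value by $\mathrm{sdp}$. A solution attaining $\mathrm{sdp}$ is an *optimal embedding*. Its *rank* is the dimension of the span of its vectors.

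Goemans and Williamson [6] turn an embedding into a cut by means of a random hyperplane through the origin. An edge whose endpoints make an angle $t$ is cut with probability $t/\pi$, and contributes $(1-\cos t)/2$ per unit of weight to the program. Hence $\mathrm{opt}\ge\alpha\cdot\mathrm{sdp}$, where
$$\alpha=\min_{0<t\le\pi}\frac{2t}{\pi(1-\cos t)}\simeq0.87856 .$$
The minimum is attained at $\theta=2.331122\ldots$, the root of $\tan(\theta/2)=\theta$ in $(0,\pi)$.

## 2 Research questions

The main theorem of Feige and Schechtman [5] says that for every $\epsilon>0$ some graph has $\mathrm{opt}/\mathrm{sdp}\le\alpha+\epsilon$. Their graph lies on a sphere of dimension about $\epsilon^{-1/2}\log(1/\epsilon)$, and its size is at least exponential in this dimension.

Several later results strengthen this theorem. Khot and Vishnoi [9] obtained the ratio $\alpha$ in the presence of triangle constraints. O'Donnell and Wu [13] found the worst case for each value of $\mathrm{sdp}$ relative to the total weight. Beating $\alpha$ by a constant is hard under the Unique Games Conjecture [8, 12], and a recent preprint [15] announces NP-hardness. None of these results keeps the dimension bounded.

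**Research question [5]:** Can the ratio approach $\alpha$ in a fixed dimension? If so, in which dimensions?

Following [14], let $\alpha_d$ be the infimum of $\mathrm{opt}/\mathrm{sdp}_d$ over weighted graphs. Then $\alpha_2\ge\alpha_3\ge\dots\ge\alpha$. The closest earlier work is as follows.

- Goemans showed that $\alpha_2\simeq0.88446$, the ratio of the 5-cycle (see [1]).
- Avidor and Zwick [1] showed that $\alpha_3\ge0.8818$, and conjectured that $\alpha_d>\alpha$ for every $d$.
- De Oliveira Filho and Vallentin [14] computed upper bounds on $\alpha_d$, all larger than $\alpha$, among them $\alpha_4\le0.881693$. They also reduced the question of whether $\alpha_d>\alpha$ to a question about partitions of $S^{d-1}$ and the single angle $\theta$.
- Chang, Ghoshal and Lee [3] showed that $d$-dimensional solutions that satisfy the triangle constraints can be rounded with ratio $\alpha+2^{-O(d)}$.

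Our main result is the following.

**Theorem 1** *For every $0<\epsilon<1/2$ there is a simple unweighted graph with $O(\epsilon^{-5/2}\log(1/\epsilon))$ vertices for which $\mathrm{opt}/\mathrm{sdp}\le\alpha+\epsilon$ and every optimal embedding has rank four. If nonnegative edge weights are allowed, then $O(\epsilon^{-3/2})$ vertices suffice.*

Together with the bound $\alpha_3\ge0.8818$ of [1], this answers the question in all dimensions.

**Corollary 2** *$\alpha_d=\alpha$ if and only if $d\ge4$.*

In particular, the triangle constraints cannot be removed from the theorem of [3] for any $d\ge4$.

Let us recall why the dimension grows in [5]. There, symmetrization [2] shows that a half sphere is a maximum cut when points are joined at all angles *above* a threshold. A large dimension is then needed so that most of these angles are near $\theta$. We work with the single angle $\theta$, where the monotonicity needed for symmetrization is absent.

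For a measurable $f:S^3\to\{-1,1\}$, let $\mathrm{cut}(f)$ be the probability that $f(x)\ne f(y)$ for a uniformly random pair $x,y$ at angle $\theta$.

**Theorem 3** *Every measurable $f:S^3\to\{-1,1\}$ satisfies $\mathrm{cut}(f)\le\theta/\pi$. Equality holds if and only if $\{f=1\}$ is a half sphere, up to a null set.*

The inequality extends to $S^{d-1}$ for all $d\ge4$ by averaging over four-dimensional subspaces. It fails on $S^2$, by [1, 14]. Related coloring problems on $S^2$ arise in the study of Bell inequalities [7].

### 2.1 Organization of this paper

Section 3 deduces Theorem 1 from Theorem 3. Section 4 proves Theorem 3 by reducing it to the positivity of explicit tridiagonal quadratic forms. The appendix proves this positivity by induction. Sixteen base cases are numerical, and they are tabulated so that they can be checked with a calculator.

### 2.2 Notation and conventions

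We put
$$\rho=-\cos\theta=0.689157\ldots,\qquad \sigma=\sin\theta=0.724611\ldots.$$
The uniform probability measure on $S^3$ is $\mu$. For functions on $S^3$, scalar or vector valued, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. For matrices, $\|\cdot\|$ is the operator norm. Constants in $O(\cdot)$ are absolute. The standard facts that we use about spherical harmonics and Gegenbauer polynomials can be found in [4].

Let $Tg(x)$ be the average of $g$ over the points at angle $\theta$ from $x$. Then $\mathrm{cut}(f)=(1-\langle f,Tf\rangle)/2$. By the Funk–Hecke formula, $T$ acts on spherical harmonics of degree $n-1$ as multiplication by $\sin(n\theta)/(n\sigma)$. To six decimal places:

| $n$ | $\sin n\theta$ | $n$ | $\sin n\theta$ |
|---|---|---|---|
| 1 | $0.724611$ | 6 | $0.988706$ |
| 2 | $-0.998743$ | 7 | $-0.572780$ |
| 3 | $0.651972$ | 8 | $-0.199235$ |
| 4 | $0.100120$ | 9 | $0.847388$ |
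| 5 | $-0.789969$ | 10 | $-0.968734$ |

The eigenvalue on linear functions is $-\rho$. All other eigenvalues exceed $-0.22$, by the table for $n\le6$ and by $|\sin n\theta|\le1$ for $n\ge7$. So if $g_1$ is the projection of $g$ on the linear functions, then
$$\langle g,Tg\rangle\ge-\rho\|g_1\|^2-0.22\,(\|g\|^2-\|g_1\|^2).\tag{1}$$

## 3 The Integrality Ratio

In this section we assume Theorem 3 and prove Theorem 1. As in [5], we divide the sphere into small cells. As in [14], we weight a pair of cells by the measure of the edges between them.

### 3.1 A Weighted Version

For every $M$, the sphere $S^3$ has a partition into $M$ cells of equal measure and diameter $O(M^{-1/3})$ (see [10], and also [5, Lemma 21]). Given a small $\gamma>0$, fix such a partition with $M=\Theta(\gamma^{-3})$ and diameters at most $\gamma$. Choose a point in each cell.

Take $k\ge1$ vertices for each cell, so that $N=kM$. Let $C_i$ be the cell of vertex $i$, and $y_i$ the point chosen in it. Define
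$$W_{ij}=\frac Mk\,\langle 1_{C_i},T1_{C_j}\rangle .$$
For a function $v$ on the vertices, let $\hat v$ be the function on $S^3$ that on each cell equals the average of $v$ over the $k$ vertices of that cell. Then
$$\frac1N\sum_{i,j}W_{ij}\,v_i\cdot v_j=\langle\hat v,T\hat v\rangle.\tag{2}$$

We consider symmetric nonnegative matrices $A$ with zero diagonal and the following properties, uniformly in $i$ and $j$:

(a) $\|A-W\|=O(\gamma^2)$.

(b) $\sum_jA_{ij}=1+O(\gamma^2)$ and $\sum_jA_{ij}y_j=-\rho y_i+O(\gamma)$.

(c) $A_{ij}=O(\gamma^2/k)$, or equivalently $A_{ij}=O(1/(\gamma N))$.

The matrix $W$ is one of them. Its diagonal vanishes because no cell contains two points at angle $\theta$, and its rows sum to 1. The vector $\sum_jW_{ij}y_j$ is the average of $T\hat y$ over $C_i$. Since $|\hat y(x)-x|\le\gamma$ and $Tx=-\rho x$, this gives (b). Finally, a cell contains an $O(\gamma^2)$ fraction of any two-dimensional sphere of radius $\sigma$. So $T1_{C_j}=O(\gamma^2)$, which gives (c).

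**Lemma 4** *A graph whose weight matrix satisfies (a) and (b) has $\mathrm{opt}/\mathrm{sdp}\le\alpha+O(\gamma^2)$.*

**Proof:** Consider functions $g:S^3\to[-1,1]$ that are constant on cells. The quantity $\langle g,Tg\rangle$ is affine in the value of $g$ on any one cell, so its minimum is attained at a $\pm1$ valued function. By Theorem 3 this minimum is at least $1-2\theta/\pi$. Using (2), (a) and (b), every $v\in\{-1,1\}^N$ satisfies
$$\frac1N\sum_{i,j}A_{ij}(1-v_iv_j)\le\frac{2\theta}\pi+O(\gamma^2).$$

On the other hand, $T+\rho$ annihilates linear functions and $\|\hat y\|=1$. Therefore
$$\langle\hat y,T\hat y\rangle+\rho=\langle\hat y-x,(T+\rho)(\hat y-x)\rangle\le2\gamma^2.\tag{3}$$
It follows that $\frac1N\sum_{i,j}A_{ij}(1-y_i\cdot y_j)\ge1+\rho-O(\gamma^2)$. Divide the two estimates, and recall that $\alpha=2\theta/(\pi(1+\rho))$. □

### 3.2 An Unweighted Version

**Lemma 5** *For small $\gamma$ and $k=\lceil\gamma^{-2}\log(1/\gamma)\rceil$, there is a simple graph on the $N$ vertices whose adjacency matrix, multiplied by a positive scalar, satisfies (a), (b) and (c).*

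**Proof:** Choose $\Delta=\Theta(k/\gamma^2)$ such that $\Delta W_{ij}\le1$ for all $i,j$. Include each edge $\{i,j\}$ independently with probability $\Delta W_{ij}$, and let $A$ be the adjacency matrix divided by $\Delta$. Property (c) is immediate.

We use the matrix Bernstein inequality [17]. It says that if the $Y_e$ are independent symmetric $N\times N$ matrices with mean zero, $\|Y_e\|\le1$ and $\|\sum\mathbb E Y_e^2\|\le\Delta$, then
$$\Pr\Big[\big\|\textstyle\sum Y_e\big\|\ge t\Big]\le2N\exp\big(-t^2/(2\Delta+2t/3)\big).$$
The matrix $\Delta(A-W)$ is such a sum, with one term for each pair of vertices. So with probability at least $0.9$,
$$\|A-W\|=O\big(\sqrt{(\log N)/\Delta}\big)=O(\gamma^2).$$
By the scalar Bernstein inequality and a union bound, with probability at least $0.9$ all the sums $\sum_j(A_{ij}-W_{ij})$ and $\sum_j(A_{ij}-W_{ij})y_j$ are also $O(\gamma^2)$. When both events occur, (a) and (b) hold. □

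### 3.3 The Rank of Optimal Embeddings

The embedding $(y_i)$ is four-dimensional and nearly optimal. We now show that exactly optimal embeddings are four-dimensional too.

**Lemma 6** *If $A$ satisfies (a), (b) and (c), and $\gamma$ is small enough, then every optimal embedding has rank four.*

**Proof:** Let $v_1,\dots,v_N\in\mathbb R^N$ be optimal. Comparing with $(y_i)$ and using (2), (3) and (a), we get $\langle\hat v,T\hat v\rangle\le-\rho+O(\gamma^2)$.

Let $x\mapsto Px$ be the projection of $\hat v$ on the linear functions. As $\|\hat v\|\le1$, the matrix $P$ has norm at most 2, and (1) gives $\int|Px|^2d\mu\ge1-O(\gamma^2)$. Hence
$$\frac1k\sum_i\int_{C_i}|v_i-Px|^2\,d\mu=1-\int|Px|^2d\mu=O(\gamma^2).$$
This has two consequences. First, the vectors $r_i=v_i-Py_i$ satisfy $\sum|r_i|^2=O(\gamma^2N)$. Second, the 2-Lipschitz function $|Px|-1$ has $L^2$ norm $O(\gamma)$, so it tends to zero uniformly on $S^3$ as $\gamma\to0$. In particular $P$ is injective. Its image lies in the span of the $v_i$, so the rank is at least four.

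By (b) and (c), $\sum_jA_{ij}^2=O(1/(\gamma N))$. The Cauchy–Schwarz inequality gives $|\sum_jA_{ij}r_j|=O(\sqrt\gamma)$. Using (b) again,
$$\Lambda_i:=\Big|\sum_jA_{ij}v_j\Big|=\rho|Py_i|+O(\sqrt\gamma)=\rho+o(1),$$
uniformly in $i$. Optimality in the single vector $v_i$ forces $\sum_jA_{ij}v_j=-\Lambda_iv_i$. Thus the matrix with rows $v_i$ is annihilated by $A+\Lambda$, where $\Lambda=\mathrm{diag}(\Lambda_i)$.

The vectors $w\in\mathbb R^N$ for which $\hat w$ is orthogonal to the linear functions form a subspace of codimension at most four. On this subspace, (1), (2) and (a) give
$$w^{\mathsf T}(A+\Lambda)w\ge(\rho-0.22-o(1))|w|^2.$$
So the kernel of $A+\Lambda$ has dimension at most four, and the rank is at most four. □

**Proof of Theorem 1:** Let $\gamma$ be a small constant times $\sqrt\epsilon$. For the weighted graph take $k=1$ and $A=W$, so that $N=O(\gamma^{-3})$. For the unweighted graph use Lemma 5, so that $N=O(\gamma^{-5}\log(1/\gamma))$. In both cases apply Lemmas 4 and 6. □

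## 4 The Maximum Cut of the Sphere

In this section we prove Theorem 3. We view a cut as a half sphere in which a set $Z$ has changed sides. This causes a loss that is linear in $1_Z$, and possibly a gain that is quadratic in $1_Z$. The density of the loss vanishes on the equator, so an eigenvalue bound such as (1) does not suffice. We bound the loss from below by quadratic forms that depend on the axis of the half sphere and are tridiagonal in a suitable basis. We then compare them with the gain.

### 4.1 Comparing a cut with a half sphere

Write points of $S^3$ as $(x_0,x_1,x_2,x_3)$, and put $p=x_0$ and $s=\mathrm{sign}(p)$. The hyperplane computation of Section 1 gives $\mathrm{cut}(s)=\theta/\pi$.

Fix $f$ with $\mathrm{cut}(f)\ge\theta/\pi$. We compare $f$ with the sign of its linear part, a familiar step in the analysis of halfspaces (see for example [11]). After a rotation, $f$ is orthogonal to $x_1,x_2,x_3$ and $\langle f,p\rangle\ge0$. Define
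$$Z=\{f\neq s\},\qquad U=\frac{s-f}2=s\,1_Z,\qquad\delta=\langle U,p\rangle=\int_Z|p|\,d\mu.$$
Note that $U$ is also orthogonal to $x_1,x_2,x_3$. Our goal is to show that $\delta=0$.

**Lemma 7** *We have $\delta\le1/40$. Moreover, with $B(p)=\min\{\sigma,\ \rho|p|/\sqrt{1-p^2}\}$,*
$$\frac\sigma2\Big(\frac\theta\pi-\mathrm{cut}(f)\Big)=\int_ZB(p)\,d\mu+\sigma\langle U,TU\rangle.\tag{4}$$

**Proof:** The linear part of $f$ has squared norm $4\langle f,p\rangle^2$. Since $\langle f,Tf\rangle\le1-2\theta/\pi<-0.484$, inequality (1) gives
$$4\langle f,p\rangle^2\ge\frac{0.484-0.22}{\rho-0.22}>\frac9{16}.$$
As $\int|p|\,d\mu=4/(3\pi)<0.425$, we get $2\delta=\langle s-f,p\rangle<0.425-0.375=1/20$.

A coordinate of a uniform point of $S^2$ is uniform on $[-1,1]$. So the zeroth coordinate of a random point at angle $\theta$ from $x$ is uniform between $-\rho p-\sigma\sqrt{1-p^2}$ and $-\rho p+\sigma\sqrt{1-p^2}$. It follows that $\sigma Ts=-sB(p)$. Substituting $f=s-2U$ in $\langle f,Tf\rangle$ gives (4). □

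### 4.2 An averaging operator

Write $x=(p,\sqrt{1-p^2}\,\omega)$ with $\omega\in S^2$. Let $Y$ range over a real orthonormal basis of spherical harmonics on $S^2$, and let $\ell$ be the degree of $Y$. For $n\ge\ell+1$, let $e_{n,Y}$ be the positive multiple of norm one of
$$(1-p^2)^{\ell/2}\,C^{(\ell+1)}_{n-\ell-1}(p)\,Y(\omega),$$
where $C^{(\ell+1)}_j$ is the Gegenbauer polynomial. These functions form an orthonormal basis of $L^2(\mu)$, and $e_{n,Y}$ is a spherical harmonic of degree $n-1$. Suppressing the dependence on $\ell$, put
$$\xi_n=n^2-\ell(\ell+1).$$
The Gegenbauer recurrence reads
$$p\,e_{n,Y}=\beta_ne_{n+1,Y}+\beta_{n-1}e_{n-1,Y},\qquad \beta_n^2=\frac{\xi_n+n}{4n(n+1)}=\frac{\xi_{n+1}-(n+1)}{4n(n+1)},\tag{5}$$
with $\beta_n>0$ for $n\ge\ell+1$, and $\beta_\ell=0$.

Let $X_i=x_0\partial_i-x_i\partial_0$ and $\mathcal L=1-X_1^2-X_2^2-X_3^2$. The Laplacian of $S^3$ is the sum of the squares of all six coordinate rotation fields, and has eigenvalue $1-n^2$ on $e_{n,Y}$. The three fields that fix $x_0$ contribute $-\ell(\ell+1)$. Hence $\mathcal Le_{n,Y}=\xi_ne_{n,Y}$.

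Define the decreasing functions
$$K(\xi)=\frac{5}{3(\xi+25)}+\frac{250}{3(\xi+25)^2}=\frac{5(\xi+75)}{3(\xi+25)^2},\qquad\psi(t)=\frac{(2+5t)e^{-5t}}3$$
on $[0,\infty)$, and let $\mathcal K=K(\mathcal L)$.

**Lemma 8** *There are nonnegative measures $\nu_x$ on $S^3$ with $\mathcal Kg(x)=\int g\,d\nu_x$ for continuous $g$. For $|p|<1$, the image of $\nu_x$ under the zeroth coordinate has, at $q\in[-1,1]$, density at most*
$$\frac{\psi(|\arcsin p-\arcsin q|)}{2\sqrt{1-p^2}}.$$

**Proof:** The operator $\mathcal R=(\mathcal L+25)^{-1}$ maps polynomials to polynomials. Let $g$ be a polynomial and $V=\mathcal Rg$. At a minimum point of $V$ on $S^3$ we have $X_i^2V\ge0$, and so $26V\ge g$ there. Thus $\min V\ge(\min g)/26$, and likewise $\max V\le(\max g)/26$. So $\mathcal R$ extends to a positivity preserving operator on continuous functions, and so does $\mathcal K=\frac53\mathcal R+\frac{250}3\mathcal R^2$. The Riesz representation theorem gives $\nu_x$.

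Now let $g$ be a polynomial in $p$ that is nonnegative on $[-1,1]$. Then $V$ is also a polynomial in $p$. The function $v(t)=V(\sin t)\cos t$ satisfies
$$-v''+25v=g(\sin t)\cos t,\qquad v(\pm\pi/2)=0.$$
Extend the right side by zero outside $[-\pi/2,\pi/2]$ and convolve it with $e^{-5|t|}/10$. The result solves the same equation and is nonnegative at the endpoints, so it dominates $v$ by the maximum principle.

Applying this twice bounds $\mathcal R^2$ in the same way by convolution with $(1+5|t|)e^{-5|t|}/500$. For $\mathcal K$ the two kernels combine to $\psi(|t|)/2$. Substituting $q=\sin t$ in the convolution integral and dividing by $\sqrt{1-p^2}$ proves the lemma. □

### 4.3 Bounding the loss by quadratic forms

Put $b(p)=p^2/(1.2+0.36p^2)$.

**Lemma 9**
$$\int_ZB\,d\mu\ \ge\ \langle U,\mathcal KU\rangle-\langle pU,\mathcal K(pU)\rangle+\langle U,bU\rangle+0.021\,\delta .$$

**Proof:** The measure $d\nu_x(y)\,d\mu(x)$ is symmetric and both its marginals are $K(1)\mu$. It therefore represents the bilinear form of $\mathcal K$ on all of $L^2(\mu)$. Writing $q=y_0$, the first two terms on the right side together equal
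$$\iint U(x)U(y)(1-pq)\,d\nu_x(y)\,d\mu(x).$$
The integrand is positive only if $x$ and $y$ lie in $Z$ on the same side of the equator. Charge each such pair to the point farther from the equator. By symmetry the integral is at most $\int_Zc\,d\mu$, where
$$c(x)=2\int_{\{pq>0,\ |q|\le|p|\}}(1-pq)\,d\nu_x(y).$$
Since $U^2=1_Z$, it suffices to prove
$$c+b+0.021|p|\le B.\tag{6}$$
We may assume that $p\ge0$.

*The case $p\ge\sigma$.* Here $B=\sigma$. Since $\mathcal L1=1$ and $\mathcal Lp=4p$, extending the integral to all $y$ gives $c\le2K(1)-2K(4)p^2$. We have $2K(1)<0.3748$ and $0.3131<2K(4)<0.3132$. The derivative of $b$ with respect to $p^2$ is at least $1.2/1.56^2>0.49$. So our bound on $c+b$ is largest at $p=1$, where it is less than $0.703<\sigma-0.021$.

*The case $p\le\sigma$.* Here $B=\rho p/\sqrt{1-p^2}$. Let $\Psi(p)=\int_0^p\psi$. By Lemma 8, and since $\arcsin p-\arcsin q\ge p-q$ for $q\le p$,
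$$\sqrt{1-p^2}\;c\le\int_0^p\psi(p-q)(1-pq)\,dq\le\Big(1-\frac{p^2}2\Big)\Psi(p).$$
The last step is Chebyshev's integral inequality: one factor increases in $q$ and the other decreases.

We have $\psi(0)=2/3$, $\psi'(0)=-5/3$, and $\psi''(t)=\frac{25}3we^{-w}$ with $w=5t$. For all $w\ge0$,
$$we^{-w}\le e^{-2/3}\Big(\frac49+\frac w3\Big)\le0.23+0.172w.$$
On $[0,2]$ this is the tangent bound at $2/3$ for a concave function, and for $w\ge2$ it follows from $we^{-w}\le1/e$. Integrating three times,
$$\Psi(p)\le\tfrac23p-\tfrac56p^2+0.32p^3+0.3p^4.$$
Also $b=\frac56p^2-\frac{p^4}{4(1+0.3p^2)}\le\frac56p^2-0.21p^4$ for $p\le\sigma$. The quadratic $\frac1{75}-0.09p+\frac16p^2$ has negative discriminant, so
$$\Psi+b\le\tfrac23p+0.32p^3+0.09p^4\le\tfrac23p\Big(1+\frac{p^2}2+\frac{p^4}4\Big)\le\frac{2p/3}{1-p^2/2}.$$
As $\sqrt{1-p^2}\le1-p^2/2$, we conclude that $\sqrt{1-p^2}\,(c+b)\le2p/3$. Since $\rho-2/3>0.021$, this proves (6). □

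Let $h_{m,Y}=\langle pU,e_{m,Y}\rangle$ be the coefficients of $pU$.

**Lemma 10**
$$\langle U,bU\rangle\ge\sum_Y\sum_{m\ge\ell+1}\frac{h_{m,Y}^2}{1.2+0.36\,\xi_m/m^2}.$$

**Proof:** For $m\ge2$, equation (5) gives
$$2(\beta_{m-1}^2+\beta_m^2)=1-\frac{\ell(\ell+1)}{m^2-1}\le\frac{\xi_m}{m^2}.$$
For $m=1$ the left side is $1/2$ and the right side is 1. So by (5) and $(a+a')^2\le2a^2+2a'^2$, every $V=\sum v_{m,Y}e_{m,Y}$ satisfies $\|pV\|^2\le\sum(\xi_m/m^2)v_{m,Y}^2$.

Now integrate the pointwise inequality $bU^2\ge2pUV-(1.2+0.36p^2)V^2$, with $v_{m,Y}=h_{m,Y}/(1.2+0.36\xi_m/m^2)$. □

### 4.4 Completing the proof

For fixed $\ell\ge0$ and $n,m\ge\ell+1$, define
$$d_n=\sin n\theta+nK(\xi_n),\qquad\eta_m=\frac1{1.2+0.36\,\xi_m/m^2}-K(\xi_m),$$
with one exception: **for $\ell=0$ we increase $d_2$ by $2/5$.** Note that $\eta_m\ge1/1.56-K(1)>0$. For a real sequence $(z_n)_{n\ge\ell+1}$, put $z_\ell=0$ and
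$$H_m=\frac{\sqrt{\xi_m+m}\;z_{m+1}-\sqrt{\xi_m-m}\;z_{m-1}}{2\sqrt m}.$$

**Proposition 11** *Let $\ell\ge0$ and $\sum nz_n^2<\infty$. If $\ell=1$, assume also that $z_2=0$. Then*
$$Q(z):=\sum_{n\ge\ell+1}d_nz_n^2+\sum_{m\ge\ell+1}\eta_mH_m^2\ \ge\ 0.$$

The proof is in the appendix.

**Proof of Theorem 3:** For each $Y$, define $z^Y$ by
$$\langle U,e_{n,Y}\rangle=(-1)^{\lfloor n/2\rfloor}\sqrt n\,z^Y_n.$$
By (5), $h_{m,Y}=\pm H_m$ for this sequence. When $\ell=1$ we have $z_2^Y=0$, because $U$ is orthogonal to $x_1,x_2,x_3$. When $\ell=0$ we have $e_{2,Y}=\pm2p$, so $(z_2^Y)^2=2\delta^2$. The exceptional term in $d_2$ therefore contributes $0.8\delta^2$ to $Q$.

Both $T$ and $\mathcal K$ are diagonal in our basis. Substituting Lemmas 9 and 10 in (4) gives
$$\frac\sigma2\Big(\frac\theta\pi-\mathrm{cut}(f)\Big)\ \ge\ \sum_YQ(z^Y)-0.8\,\delta^2+0.021\,\delta\ \ge\ 0.001\,\delta,$$
where the last step uses Proposition 11 and $\delta\le1/40$. The left side is nonpositive by the choice of $f$. Hence $\delta=0$, and $f=s$ almost everywhere. □

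## 5 Conclusions

A bound of $d$ on the rank of an optimal embedding improves the worst case ratio of the basic relaxation exactly when $d\le3$. For every fixed $d\ge4$ the ratio is $\alpha$ without triangle constraints, and by [3] it is strictly larger with them.

We leave three questions open. The first is the exact value of $\alpha_3$. The second is the set of angles at which half spheres are maximum cuts of $S^3$, since our estimates use the value of $\theta$. The third is the least number of vertices needed for ratio $\alpha+\epsilon$. We do not claim that the exponents in Theorem 1 are best possible.

## 6 Appendix – proof of Proposition 11

The form $Q$ is continuous for the norm $(\sum nz_n^2)^{1/2}$, so we may assume that $z$ has finite support. It splits into two *chains*, one containing the $z_n$ with $n$ even and one those with $n$ odd. We eliminate the variables of a chain in increasing order, as in the classical Riccati recursion for Jacobi matrices (see [16]).

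Let $Q_n$ be the sum of the terms of $Q$ that involve only $z_n,z_{n-2},\dots$. Since $\xi_{\ell+1}=\ell+1$,
$$Q_{\ell+1}=d_{\ell+1}z_{\ell+1}^2,\qquad Q_{\ell+2}=\big(d_{\ell+2}+\tfrac12\eta_{\ell+1}\big)z_{\ell+2}^2,\tag{7}$$
and for $m\ge\ell+2$,
$$Q_{m+1}=Q_{m-1}+\eta_mH_m^2+d_{m+1}z_{m+1}^2 .$$

Put
$$\tau_n=\frac n{\xi_n},\qquad F_m=-\frac{\cos m\theta}{2\sigma},\qquad J_m=0.15+F_m .$$
We use the following facts:
$$\sin n\theta=F_{n+1}-F_{n-1},\qquad F_{n-1}^2+F_{n+1}^2\le\tfrac12,\tag{8}$$
$$nK(\xi_n)\ge\tfrac53\tau_n\quad\text{if }\xi_n\ge25,\tag{9}$$
$$\frac1{\tau_{m-1}}+\frac1{\tau_{m+1}}\le\frac2{\tau_m}.\tag{10}$$
The inequality in (8) holds because
$$\cos^2(n-1)\theta+\cos^2(n+1)\theta=1+\cos2n\theta\,\cos2\theta\le1+|\cos2\theta|=2\sigma^2.$$
Fact (9) amounts to $\xi(\xi+75)\ge(\xi+25)^2$ for $\xi\ge25$. Fact (10) is the concavity of $n-\ell(\ell+1)/n$.

**Definition 1** *An index $n\ge\ell+1$ is* good *if $n\ge6$, $\xi_n\ge25$, and $Q_n\ge t_nz_n^2$ for all sequences allowed in Proposition 11, where*
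$$t_n=J_{n+1}+\tfrac{10}3\tau_nF_{n+1}^2 .$$

We show that $n+2$ is good whenever $n$ is, and that every chain contains a good index. Taking a good index beyond the support of $z$ in each of the two chains then proves the proposition.

### 6.1 The inductive step

**Lemma 12** *Let $m\ge\max(\ell+2,5)$ and $\xi_{m+1}\ge25$. Suppose that $Q_{m-1}\ge(J_m+2aF_m^2)z_{m-1}^2$ for some $a>0$. Suppose also that*
$$\eta\,\big(\tfrac12J_m+\kappa F_m^2\big)-J_m^2\ge0\tag{11}$$
*for some $0<\eta\le\eta_m$ and some*
$$\kappa\le\frac{1+\sqrt{1-\tau_m^2}}{1.2+\tau_m\,(1/a-0.6/\tau_{m-1})}.\tag{12}$$
*Then $m+1$ is good.*

**Proof:** Write $z=z_{m-1}$, $z'=z_{m+1}$ and $a'=\frac53\tau_{m+1}$. We first show that
$$Q_{m-1}+\eta_mH_m^2\ge(J_m-2a'F_m^2)\,z'^2.\tag{13}$$

Define $u,v$ by $u\pm v=\sqrt{\xi_m\pm m}$. Then $uv=m/2$ and $u^2=\xi_m(1+\sqrt{1-\tau_m^2})/2$. Put $w=\sqrt m\,(z+z')/u$. From $2\sqrt m\,H_m=u(z'-z)+v(z'+z)$ we get
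$$z'^2-z^2=2H_mw-\tfrac12w^2.$$
By Cauchy–Schwarz, (10) and (12),
$$2(az^2+a'z'^2)\ge\frac{2(z+z')^2}{1/a+1/a'}=\frac{1+\sqrt{1-\tau_m^2}}{\tau_m(1/a+1/a')}\,w^2\ge\kappa w^2.$$
So the left side of (13) minus its right side is at least
$$\eta H_m^2-2J_mH_mw+\big(\tfrac12J_m+\kappa F_m^2\big)w^2.$$
This is nonnegative by (11), which proves (13).

Now add $d_{m+1}z'^2$ to (13). By (8) and (9), the coefficient of $z'^2$ on the right becomes at least
$$J_{m+2}+a'(1-2F_m^2)\ge J_{m+2}+2a'F_{m+2}^2=t_{m+1}.\qquad\square$$

**Corollary 13** *If $n$ is good, then so is $n+2$.*

**Proof:** Let $m=n+1\ge7$, so that $\xi_m=\xi_n+2n+1\ge38$. If $\xi_m\ge45$, then $\eta_m\ge1/1.56-K(45)>0.6$. Otherwise $\xi_m\le44$ and $\xi_m/m^2\le0.9$, so $\eta_m\ge1/1.524-K(38)>0.6$.

Since $m\ge\ell+2$, we have $\xi_m\ge3m-2$ and $\tau_m\le7/19$. With $a=\frac53\tau_{m-1}$, the right side of (12) exceeds $1.6$. For $\eta=0.6$ and $\kappa=1.6$, the left side of (11) equals $0.0225-0.04F_m^2$. This is positive by (8), so Lemma 12 applies. □

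### 6.2 The base cases with $\ell\ge8$

For $a>0$, the inequality in (8) gives
$$F_{m-2}\le2aF_{m-2}^2+\frac1{8a}\le a+\frac1{8a}-2aF_m^2.$$
Hence
$$\sin(m-1)\theta+\Big(0.15+a+\frac1{8a}\Big)\ge J_m+2aF_m^2.\tag{14}$$

*The chain that starts at $\ell+1$.* Let $m=\ell+2\ge10$. For $\xi\ge9$ we have $\xi K(\xi)\ge1.08$, since this is equivalent to $1.76\xi^2+213\xi\ge2025$. So $d_{m-1}\ge\sin(m-1)\theta+1.08$. By (7) and (14), the first hypothesis of Lemma 12 holds with $a=3/4$.

Here $\xi_m=3m-2\ge28$, $\xi_m/m^2\le0.28$, $\tau_m\le10/28$ and $\tau_{m-1}=1$. Thus $\eta_m\ge1/1.3008-K(28)>0.7$, and the right side of (12) is at least $1.934/1.462>1.3$. For $\eta=0.7$ and $\kappa=1.3$, the left side of (11) equals
$$0.03+0.05F_m-0.09F_m^2.$$
This is positive for $-0.15\le F_m\le0.71$, and in that case $m+1$ is good.

The only other possibility is $F_m<-0.15$. Then $J_m<0$, while $Q_{m-1}\ge0$ because $d_{m-1}>0$. So (13) holds trivially, and the last paragraph of the proof of Lemma 12 again shows that $m+1$ is good.

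*The chain that starts at $\ell+2$.* Let $m=\ell+3\ge11$. We have $\eta_{\ell+1}\ge1/1.24-K(9)>0.685$. Also $\xi_{\ell+2}\ge28$ and $\tau_{\ell+2}>1/3$. By (7) and (9),
$$Q_{m-1}\ge\big(\sin(m-1)\theta+0.898\big)z_{m-1}^2 .$$
By (14), the first hypothesis of Lemma 12 holds with $a=0.49$.

Here $\xi_m=5m-6\ge49$, $\xi_m/m^2\le49/121$, $\tau_m\le11/49$ and $1/\tau_{m-1}\ge2.8$. Thus $\eta_m\ge1/1.346-K(49)>0.7$, and the right side of (12) is at least $1.974/1.282>1.5$. For $\eta=0.7$ and $\kappa=1.5$, the left side of (11) equals $0.03+0.05F_m+0.05F_m^2$, which is always positive. So $m+1$ is good.

### 6.3 The base cases with $\ell\le7$

Suppose that $Q_{m-1}\ge R_{m-1}z_{m-1}^2$ and $0<\eta\le\eta_m$. Minimizing over $z_{m-1}$ shows that $Q_{m+1}\ge R_{m+1}z_{m+1}^2$ whenever
$$R_{m+1}\le d_{m+1}+\frac{(\xi_m+m)\,R_{m-1}}{\xi_m-m+4mR_{m-1}/\eta}\tag{15}$$
and the denominator is positive.

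Each row of the table below treats one chain. Its first value $R_n$ comes from (7). The exception is the even chain for $\ell=1$, where $z_2=0$ gives $Q_4=(d_4+\frac56\eta_3)z_4^2$. Each later value comes from (15), applied to the preceding tabulated value and the tabulated bound on $\eta$. All values $R_n$ are rounded down. The last column gives $t_n$ for the last $n$ in the row, rounded up.

| $\ell$ | $n$ | lower bound on $\eta_{n-1}$ | $R_n$ | $t_n$ |
|---|---|---|---|---|
| 0 | 1, 3, 5, 7 | –, .48, .55, .59 | 0.911, 1.333, 0.068, −0.222 | −0.308 |
| 0 | 2, 4, 6 | .45, .51, .57 | −0.061, 0.300, 1.581 | 0.894 |
| 1 | 3, 5, 7 | .54, .56, .59 | 1.322, 0.062, −0.217 | −0.299 |
| 1 | 4, 6 | .54, .58 | 0.940, 1.823 | 0.904 |
| 2 | 3, 5, 7 | –, .58, .60 | 1.149, 0.041, −0.218 | −0.278 |
| 2 | 4, 6 | .59, .59 | 0.857, 1.813 | 0.929 |
| 3 | 4, 6, 8 | –, .61, .63 | 0.726, 1.811, 0.807 | 0.586 |
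| 3 | 5, 7 | .61, .62 | 0.022, −0.198 | −0.237 |
| 4 | 5, 7, 9 | –, .64, .64 | −0.050, −0.293, 0.409 | 0.336 |
| 4 | 6, 8 | .63, .64 | 1.845, 0.780 | 0.598 |
| 5 | 6, 8 | –, .66 | 1.831, 0.749 | 0.622 |
| 5 | 7, 9 | .65, .66 | 0.318, 1.497 | 0.339 |
| 6 | 7, 9 | –, .68 | 0.361, 1.614 | 0.344 |
| 6 | 8, 10 | .66, .68 | 0.716, −0.141 | −0.243 |
| 7 | 8, 10 | –, .69 | 0.816, −0.079 | −0.177 |
| 7 | 9 | .67 | 1.782 | 0.357 |

A negative $R_{m-1}$ enters (15) only for $(\ell,m)=(0,3)$, $(4,6)$ and $(4,8)$. The denominators there exceed 4, 8 and 21, respectively. In every row the last index satisfies $n\ge6$, $\xi_n\ge25$ and $R_n>t_n$, so it is good.

Every chain therefore contains a good index. Together with Corollary 13, this proves Proposition 11. □
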